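\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ph}{\varphi}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cN}{\mathcal N}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\epi}{\operatorname{epi}}
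\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{Sequential Extended Extremal Principle\\ in Arbitrary Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential extremal principle of Cuong and Kruger characterizes approximate stationarity of closed sets in Asplund spaces, but gives only necessary conditions in other Banach spaces.
We prove a characterization, with the exact constant, in every Banach space.
It uses normals which are Lipschitz functionals, linear along a subspace.
This subspace can be made to contain any prescribed Asplund subspace $L$.
As a consequence, the sets can be separated by Clarke normals which are also Fr\'echet normals along $L$; the two assertions of the theorem of Cuong and Kruger correspond to the zero subspace and to the whole space.
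The result is optimal in two respects: no non-Asplund subspace can be prescribed, and in a non-Asplund space no cone of linear normals that is correct for convex sets characterizes approximate stationarity.
Stronger necessary conditions for minimizing sequences are given as an application.
\end{abstract}

\noindent\textbf{Keywords:} extremal principle; separation; stationarity; transversality; Asplund space

\noindent\textbf{AMS classification:} 49J52; 49J53; 46B20; 90C46

\section{Introduction}

The \emph{extremal principle} \cite{KruMor80,MorSha96} replaces the separation theorem for nonconvex sets.
In Asplund spaces its conclusion is equivalent to a primal property, \emph{approximate stationarity}.
This equivalence is Kruger's \emph{extended extremal principle} \cite{Kru03}.
The aim of this paper is to obtain such an equivalence in all Banach spaces.

Let $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ be nonempty subsets of a real normed space $X$.
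We write $\hO:=\Omega_1\times\ldots\times\Omega_n$, $\hat u:=(u_1,\ldots,u_n)$, and $\Delta u:=(u,\ldots,u)\in X^n$ for $u\in X$.
As in \cite{CK1,CK2}, the norm on $X^n$ is only required to satisfy
\begin{equation}\label{C}
\kappa_1\max_{1\le i\le n}\|u_i\|\le\tn{\hat u}\le\kappa_2\max_{1\le i\le n}\|u_i\|\qquad(\hat u\in X^n)
\end{equation}
for some $\kappa_1,\kappa_2>0$.
To treat unbounded sets without common points, Cuong and Kruger \cite{CK2} attached stationarity to a sequence.

\begin{definition}[Sequential approximate stationarity]\label{D1}
Let $\{x^k\}\subset X$ and $\al>0$.
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item
approximately $\al$-stationary at $\{x^k\}$ if, for every $\eps>0$, one can find an integer $k>\eps^{-1}$, $\rho\in(0,\eps)$, $\hat x'\in\hO\cap B_\eps(\Delta x^k)$ and $\hat a\in\al\rho\B_{X^n}$ with
\begin{equation}\label{NI}
\bigcap_{i=1}^n(\Omega_i-x_i'-a_i)\cap(\rho\B)=\emptyset;
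\end{equation}
\item
approximately stationary at $\{x^k\}$ if (i) holds for all $\al>0$.
\end{enumerate}
\end{definition}

Constant sequences give the conventional properties at a point.
Extremality and stationarity, at a point or at sequences, imply approximate stationarity; see \cite[Section~2]{CK2}.
The main result of that paper \cite[Theorem~3.2]{CK2} reads as follows.

\begin{theorem}[Sequential generalized separation]\label{T0}
Let $X$ be Banach, and let closed sets $\Omega_1,\ldots,\Omega_n$ be approximately $\al$-stationary at $\{x^k\}$.
\begin{enumerate}
\item
Given $\eps>0$, $\be>\al$ and $\tau\in(0,1)$, there are an integer $k>\eps^{-1}$, points $\hat x,\hat x'\in\hO\cap B_\eps(\Delta x^k)$, $\hat a\in\eps\B_{X^n}$, $x_0\in\eps\B$, and Clarke normals $x_i^*\in N^C_{\Omega_i}(x_i)$ such that
\begin{gather}
\label{GS0}
\Big\|\sum_{i=1}^nx_i^*\Big\|<\be,\qquad\tn{\hat x^*}=1,\\
\label{PD0}
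\ang{\hat x^*,\Delta x_0+\hat a+\hat x'-\hat x}>\tau\tn{\Delta x_0+\hat a+\hat x'-\hat x}.
\end{gather}
\item
When $X$ is Asplund, the $x_i^*$ can be chosen to be Fr\'echet normals.
\end{enumerate}
\end{theorem}

Part (ii) can be reversed, with an arbitrarily small loss in the constant \cite[Theorem~3.6]{CK2}.
Cuong, Kruger and Thao \cite{CKT} have since refined the model.
In particular, they observed that condition \eqref{PD0}, which originates in Zheng and Ng \cite{ZheNg11}, is informative only when the translations are fixed in advance.
Their dual conditions again use Clarke normals in Banach spaces and Fr\'echet normals in Asplund spaces, as do those in \cite{ZheNg11,BuiKru19,CK1}.
Outside Asplund spaces, neither cone gives a characterization.

\begin{example}\label{E1}
Let $X:=\ell_1\times\R$, with the maximum norms on $X$ and $X^2$, and
\[
\Omega_1:=\{(v,t)\mid t\ge-\|v\|\},\quad
\Omega_2:=\{(v,t)\mid t\le-\|v\|\},\quad
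H:=\{(v,t)\mid t\le0\}.
\]
Any upward shift of $\Omega_1$ misses $\Omega_2$, so $\{\Omega_1,\Omega_2\}$ is approximately stationary at $0$.
However, $\Omega_1$ has no nonzero Fr\'echet normals, because the norm of $\ell_1$ is nowhere Fr\'echet differentiable.
Thus, separation by Fr\'echet normals is not necessary.

The vectors $(0,-1)\in N^C_{\Omega_1}(0)$ and $(0,1)\in N^C_H(0)$ add up to zero.
Take any $x_1=(v_1,t_1)\in\Omega_1$, $x_2\in H$ and $\hat a\in X^2$.
Set $s:=\tn{\hat a}$ and choose a unit vector $e$ with $v_1=\|v_1\|e$.
Then $(3se,-s)\in(\Omega_1-x_1-a_1)\cap(H-x_2-a_2)$, so $\{\Omega_1,H\}$ is not approximately $\frac13$-stationary at any sequence.
Thus, separation by Clarke normals is not sufficient.
\end{example}

The first pair in the example is separated by the function $(v,t)\mapsto t+\|v\|$, which is Lipschitz, and linear along the vertical axis.
We show that functions of this kind always suffice, and that their linear part can be very large.
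More precisely, let $L$ be any Asplund subspace of a Banach space $X$, for instance $L=\{0\}$.
\begin{itemize}
\item
Approximate $\al$-stationarity is \emph{equivalent} to conditions \eqref{GS0}, with $\be=\al$, for normals which are linear along a finite-dimensional extension of $L$ (Theorem~\ref{Tmain}).
\item
In Theorem~\ref{T0}\,(i), one can take $\be=\al$ and require the Clarke normals to be Fr\'echet normals along $L$ (Corollary~\ref{Clin}).
This contains both parts of Theorem~\ref{T0}.
\item
The Asplund property of $L$ is necessary for the equivalence (Theorem~\ref{TL}).
Moreover, in a non-Asplund space no normal cone consisting of linear functionals gives an equivalence (Theorem~\ref{TN}).
\end{itemize}

Several ideas used below have earlier sources.
Functionals which are additive along one line were used for nonconvex separation by Gerth and Weidner \cite{GerWei90}.
Restricting sets to subspaces is the basis of Ioffe's approximate normal cones, and our use of the Ekeland variational principle is the one customary in regularity theory; see \cite{Iof17} for both.
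Linearity along a subspace that persists under transversal displacements resembles regular differentiability in \cite{LPT12}.
The separable reduction follows the method of \cite{Fab89,FabIof16}, and the counterexample in Section~\ref{S5} is a version, relative to a subspace, of the rough norm construction in \cite{FabMor98}.
The main new steps are a fuzzy sum rule in which only one of two factor spaces is Asplund (Lemma~\ref{Lsum}) and a way of splitting the resulting inequality among the individual sets (Lemma~\ref{Ldec}).

Section~\ref{S2} introduces partially linear normals.
Section~\ref{S3} proves a separation theorem for a single translation of the sets, and Section~\ref{S4} derives the sequential statements from it.
Their optimality is established in Section~\ref{S5}.
Section~\ref{S6} treats a constrained optimization problem, and Section~\ref{S7} concludes.

\subsubsection*{Preliminaries}

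We denote the open unit ball by $\B$, the closed one by $\overline\B$, and set $B_\rho(x):=x+\rho\B$.
Dual norms are denoted by the same symbols as the primal ones.
A Banach space is \emph{Asplund} if all its separable subspaces have separable duals.
This class contains $c_0$ and the reflexive spaces, and is stable under finite products \cite{DGZ93}.
An \emph{Asplund subspace} is a closed linear subspace which is an Asplund space.
We write ``$g(z)\le o(\|z-z_0\|)$ for $z\in S$'' if, for every $\de>0$, the inequality $g(z)\le\de\|z-z_0\|$ holds for all $z\in S$ near $z_0$.

\paragraph*{Normal cones and subdifferentials.}
For $x\in\Omega$, the \emph{Fr\'echet normal cone} $N^F_\Omega(x)$ consists of all $x^*\in X^*$ with $\ang{x^*,u-x}\le o(\|u-x\|)$ for $u\in\Omega$.
If $f(x)$ is finite, the \emph{Fr\'echet subdifferential} $\partial^Ff(x)$ consists of all $x^*$ with $\ang{x^*,u-x}\le f(u)-f(x)+o(\|u-x\|)$.
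For convex $f$, it is the usual subdifferential $\partial f(x)$.
The Clarke derivative of the distance function,
\[
d^\circ_\Omega(x;v):=\limsup_{u\to x,\;t\downarrow0}\frac{d(u+tv,\Omega)-d(u,\Omega)}t,
\]
is sublinear in $v$ and lies between $0$ and $\|v\|$.
Its zeros form the Clarke tangent cone, whose polar is the \emph{Clarke normal cone} $N^C_\Omega(x)\supset N^F_\Omega(x)$; see \cite[Section~2.4]{Cla83}.
For either cone, the normal cone to a product of sets is the product of the normal cones; cf.\ \cite[Proposition~2.6]{CK1}.

\paragraph*{Basic tools.}
We use the following results of Ekeland \cite{Eke74}, Fabian \cite{Fab89}, Aharoni \cite{Aha74}, and Namioka and Phelps \cite{NamPhe75} (see also \cite[Section~I.5]{DGZ93}), in this order.

\begin{lemma}\label{L0}
\begin{enumerate}
\item
Let $f$ be a real-valued lower semicontinuous function, bounded below, on a complete metric space $P$.
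For any $p_0\in P$ and $\eta>0$, there is a $\bar p\in P$ with $f(\bar p)+\eta d(\bar p,p_0)\le f(p_0)$ and $f(\bar p)\le f(p)+\eta d(p,\bar p)$ for all $p\in P$.
\item
Let $Z$ be Asplund, $f_1:Z\to\R\cup\{+\infty\}$ be lower semicontinuous, $f_2:Z\to\R$ be Lipschitz, and let $f_1+f_2$ attain a finite minimum at $\bar z$.
For any $\de>0$, there are $z_i\in B_\de(\bar z)$ and $z_i^*\in\partial^Ff_i(z_i)$ $(i=1,2)$ with $\|z_1^*+z_2^*\|<\de$.
\item
For every separable Banach space $W$, there are a mapping $J:W\to c_0$ and a $c\ge1$ with $\|w-w'\|\le\|J(w)-J(w')\|\le c\|w-w'\|$ for all $w,w'\in W$.
\item
If a Banach space $L$ is not Asplund, there are a $\de>0$ and a nonempty weak$^*$ compact set $K_0\subset\overline\B_{L^*}$ all of whose nonempty relatively weak$^*$ open subsets have diameter greater than $\de$.
\end{enumerate}
\end{lemma}

\section{Partially linear normals}\label{S2}

In this section, we define the normals and show that separation by them implies non-intersection.
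The space need not be complete here, nor the sets closed.

\begin{definition}[Partially linear normals]\label{D2}
Let $M$ be a linear subspace of $X$, and $x\in\Omega\subset X$.
\begin{enumerate}
\item
$\Lip_M(X)$ is the space of Lipschitz functions $\ph:X\to\R$ satisfying
\[
\ph(u+h)=\ph(u)+\ph(h)\quad\text{for all } u\in X,\ h\in M.
\]
The Lipschitz constant of $\ph$ is denoted by $\|\ph\|$.
\item
The cone of $M$-linear normals to $\Omega$ at $x$ is
\[
\cN^M_\Omega(x):=\{\ph\in\Lip_M(X)\mid\ph(u-x)\le o(\|u-x\|)\text{ for }u\in\Omega\}.
\]
\end{enumerate}
\end{definition}

If $\ph\in\Lip_M(X)$, then $\ph(0)=0$, and $\ph|_M$ is additive and continuous, hence linear.
For $\hat\ph=(\ph_1,\ldots,\ph_n)$ in $\Lip_M(X)^n$ or in $(M^*)^n$, we set
\[
\hat\ph(\hat u):=\sum_{i=1}^n\ph_i(u_i),\qquad
\tn{\hat\ph}_M:=\sup\{\hat\ph(\hat h)\mid\hat h\in M^n,\ \tn{\hat h}\le1\}.
\]
The counterpart of \eqref{GS0} is
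\begin{equation}\label{GS}
\ph_i\in\cN^M_{\Omega_i}(x_i)\quad(i=1,\ldots,n),\qquad
\Big\|\sum_{i=1}^n\ph_i\Big\|<\al,\qquad\tn{\hat\ph}_M=1.
\end{equation}
For the pair $\{\Omega_1,\Omega_2\}$ in Example~\ref{E1}, it holds at the origin for every $\al>0$, with $M:=\{0\}\times\R$ and $\ph_2(v,t)=-\ph_1(v,t):=(t+\|v\|)/2$.

\begin{remark}\label{R2}
\begin{enumerate}
\item
We have $\Lip_X(X)=X^*$ and $\cN^X_\Omega(x)=N^F_\Omega(x)$.
For $M=X$, \eqref{GS} is therefore the conventional separation by Fr\'echet normals.
\item
The normalization in \eqref{GS} has to be imposed on the linear parts.
Indeed, for any two distinct closed sets with a common point $x$, the functions $\ph_1=-\ph_2:=d(x+\cdot\,,\Omega_1)-d(x+\cdot\,,\Omega_2)$ are nonzero $\{0\}$-linear normals with zero sum.
\end{enumerate}
\end{remark}

\begin{proposition}[Separation implies non-intersection]\label{Psuf}
Let \eqref{GS} hold for some $\hat x\in\hO$, $M$ and $\hat\ph$.
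Then there is an $\hat e\in M^n$ with $\tn{\hat e}<\al$ such that $\bigcap_{i=1}^n(\Omega_i-x_i-\rho e_i)\cap(\rho\B)=\emptyset$ for all sufficiently small $\rho>0$.
\end{proposition}

\begin{proof}
By \eqref{GS}, there is an $\hat e\in M^n$ with $\tn{\hat e}<\al$ and $c:=\hat\ph(\hat e)-\|\sum_i\ph_i\|>0$.
Set $b:=1+\max_i\|e_i\|$.
For all sufficiently small $\rho>0$, we have $\ph_i(\omega-x_i)\le c\rho/(2n)$ whenever $\omega\in\Omega_i\cap B_{b\rho}(x_i)$.
If, for such a $\rho$, some $u\in\rho\B$ satisfied $x_i+\rho e_i+u\in\Omega_i$ for all $i$, we would obtain
\[
\frac{c\rho}2\ge\sum_{i=1}^n\ph_i(u+\rho e_i)=\sum_{i=1}^n\ph_i(u)+\rho\hat\ph(\hat e)\ge c\rho,
\]
which is impossible.
\end{proof}

The linear consequences of our results involve the Clarke normals which are \emph{Fr\'echet normals along a subspace} $L$:
\[
N^{C,L}_\Omega(x):=N^C_\Omega(x)\cap N^F_{\Omega\cap(x+L)}(x).
\]
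This cone decreases as $L$ grows, from $N^{C,\{0\}}_\Omega(x)=N^C_\Omega(x)$ to $N^{C,X}_\Omega(x)=N^F_\Omega(x)$.

\section{Generalized separation}\label{S3}

In this section, we prove a converse of Proposition~\ref{Psuf}.
The first lemma is a sum rule on the product of an Asplund space and an arbitrary Banach space.
Its conclusion involves only the metric of the second factor.
This allows us to replace that factor, after a separable reduction, by a bi-Lipschitz copy in the Asplund space $c_0$.

\begin{lemma}[Partial sum rule]\label{Lsum}
Let $V$ be Asplund, $W$ be Banach, and $V\times W$ carry the sum norm.
Let $S\subset V\times W$ be closed, $\bar z=(\bar v,\bar w)\in S$, $q:V\to\R$ be convex and Lipschitz with constant $l$, and
\begin{equation}\label{s0}
q(v)+\|w-\bar w\|\ge q(\bar v)\quad\text{for all }(v,w)\in S.
\end{equation}
For any $\xi>0$, there exist $z_0=(v_0,w_0)\in S\cap B_\xi(\bar z)$ and $v^*\in V^*$ such that $\|v^*\|\le l+\xi$ and
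\begin{gather}
\label{s1}
\ang{v^*,\bar v-v}\le q(v)-q(\bar v)+\xi(1+\|v-\bar v\|)\quad\text{for all }v\in V,\\
\label{s2}
\ang{v^*,v-v_0}\le(1+\xi)\|w-w_0\|+o(\|z-z_0\|)\quad\text{for }z=(v,w)\in S.
\end{gather}
\end{lemma}

\begin{proof}
Let $K$ be the set of all $v^*$ satisfying \eqref{s1}.
It is weak$^*$ closed and contains $-\partial q(\bar v)$.
Taking $v=\bar v-th$ with $t\to+\infty$ shows that $K\subset(l+\xi)\overline\B_{V^*}$.
Thus, $K$ is nonempty and weak$^*$ compact.

\emph{Step 1: a separable part of $S$.}
For $j\in\N$, $z=(v,w)$ and $z'=(v',w')$, set
\[
g_j(v^*,z',z):=\ang{v^*,v-v'}-(1+\xi)\|w-w'\|-\|z-z'\|/j.
\]
For a finite tuple $\mathbf j=(j_1,\ldots,j_m)$ of positive integers, set
\[
G_{\mathbf j}(z';z_1,\ldots,z_m):=\min_{v^*\in K}\max_{1\le p\le m}g_{j_p}(v^*,z',z_p).
\]
Since $K$ is bounded, $G_{\mathbf j}$ is Lipschitz in $z'$ with a constant $\Lambda$ independent of the other arguments.

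There is a countable set $D$ with $\bar z\in D\subset S$ such that, for all $z'\in D$, all $\mathbf j$ and all positive rationals $s_1,\ldots,s_m$, the number
\begin{equation}\label{sup}
\sup\{G_{\mathbf j}(z';z_1,\ldots,z_m)\mid z_p\in S\cap B_{s_p}(z'),\ p=1,\ldots,m\}
\end{equation}
does not change when $S$ is replaced by $D$.
To construct it, start with $D_0:=\{\bar z\}$.
Obtain $D_{t+1}$ from $D_t$ by adding the entries of one maximizing sequence for each of the countably many suprema \eqref{sup} with $z'\in D_t$.
Then take $D:=\bigcup_tD_t$.
Let $S_0\subset S$ be the closure of $D$.

\emph{Step 2: the assertion for $S_0$.}
Choose a closed separable subspace $W_0\subset W$ with $S_0\subset V\times W_0$, and let $J:W_0\to c_0$ and $c$ be given by Lemma~\ref{L0}\,(iii).
The set $\widetilde S:=\{(v,J(w))\mid(v,w)\in S_0\}$ is a bi-Lipschitz image of a complete set, so it is closed in the Asplund space $V\times c_0$.
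Define $f_1(v,J(w)):=\|w-\bar w\|$ on $\widetilde S$, $f_1:=+\infty$ outside $\widetilde S$, and $f_2(v,\zeta):=q(v)$.
The function $f_1$ is lower semicontinuous, and, by \eqref{s0}, $f_1+f_2$ attains its minimum at $(\bar v,J(\bar w))$.

Choose a $\de>0$ with $\de\max\{c,2l\}\le\xi$.
Lemma~\ref{L0}\,(ii) gives $z_0=(v_0,w_0)\in S_0\cap B_\de(\bar z)$, $(v_0^*,\zeta^*)\in\partial^Ff_1(v_0,J(w_0))$, $\tilde v\in B_\de(\bar v)$ and $\tilde v^*\in\partial q(\tilde v)$ with $\|v_0^*+\tilde v^*\|<\de$ and $\|\zeta^*\|<\de$.
For all $v\in V$,
\[
\ang{v_0^*,\bar v-v}\le\ang{\tilde v^*,v-\bar v}+\de\|v-\bar v\|\le q(v)-q(\bar v)+2l\de+\de\|v-\bar v\|.
\]
Hence, $v_0^*\in K$.
The definition of $\partial^Ff_1$ and the Lipschitz property of $J$ yield
\[
\ang{v_0^*,v-v_0}\le(1+c\de)\|w-w_0\|+o(\|z-z_0\|)\quad\text{for }z=(v,w)\in S_0.
\]
Consequently, there are rationals $r_j>0$ $(j\in\N)$ such that $g_j(v_0^*,z_0,z)\le0$ for all $z\in S_0\cap B_{2r_j}(z_0)$.
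In particular,
\begin{equation}\label{s3}
G_{\mathbf j}(z_0;d_1,\ldots,d_m)\le0\quad\text{whenever }d_p\in D\cap B_{2r_{j_p}}(z_0)\ \ (p=1,\ldots,m).
\end{equation}

\emph{Step 3: return to $S$.}
Fix a tuple $\mathbf j$ and points $z_p\in S\cap B_{r_{j_p}}(z_0)$.
If $z'\in D$ is close enough to $z_0$, then $z_p\in B_{r_{j_p}}(z')\subset B_{2r_{j_p}}(z_0)$ for all $p$.
By the choice of $D$ and \eqref{s3},
\[
G_{\mathbf j}(z_0;z_1,\ldots,z_m)
\le\sup_{d_p\in D\cap B_{r_{j_p}}(z')}G_{\mathbf j}(z';d_1,\ldots,d_m)+\Lambda\|z'-z_0\|
\le2\Lambda\|z'-z_0\|.
\]
As $z_0$ lies in the closure of $D$, the left-hand side is nonpositive.
This means that the weak$^*$ compact sets $\{v^*\in K\mid g_j(v^*,z_0,z)\le0\}$, indexed by $j\in\N$ and $z\in S\cap B_{r_j}(z_0)$, have the finite intersection property.
Any $v^*$ in their intersection satisfies \eqref{s1} and \eqref{s2}.
\end{proof}

Lemma~\ref{Lsum} will produce one inequality involving all the sets.
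The next lemma converts it into normals to the individual sets.

\begin{lemma}[Decoupling]\label{Ldec}
Let $\hat x\in\hO$, $M$ be a subspace of $X$, $\hat y^*\in(M^*)^n$, $\tn{\hat y^*}_M=1$, $C\in[1,2]$ and $0<\be<\al$.
Suppose that
\begin{equation}\label{J}
\ang{\hat y^*,\hat h}\le C\,d(\hat x+\Delta u+\hat h,\hO)+\be\|u\|+o(\|u\|+\tn{\hat h})\quad\text{for }(u,\hat h)\in X\times M^n.
\end{equation}
Then
\begin{enumerate}
\item
there exist $\ph_1,\ldots,\ph_n$ satisfying \eqref{GS}, with $\ph_i|_M=y_i^*$ and $\|\ph_i\|\le12\kappa_2+5\al$;
\item
there exist $z_i^*\in N^{C,M}_{\Omega_i}(x_i)$ with $z_i^*|_M=y_i^*$, $\|\sum_iz_i^*\|\le\be$ and $1\le\tn{\hat z^*}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We first turn \eqref{J} into a global inequality.
Fix $\be'\in(\be,\al)$, and set $g_i(v):=2\kappa_2d(x_i+v,\Omega_i)$ and
\begin{gather*}
E(u,\hat h):=\ang{\hat y^*,\hat h}-\sum_{i=1}^ng_i(u+h_i)-\be'\|u\|\qquad(u\in X,\ \hat h\in M^n),\\
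\mu(t):=\sup\{E(u,\hat h)\mid\max_i\|u+h_i\|\le t\}\qquad(t\ge0).
\end{gather*}
The function $\mu$ is nondecreasing, and it is nonnegative because $E(0,0)=0$.
Substituting $(-th,t\Delta h)$ into \eqref{J} and letting $t\downarrow0$, we get $\ang{\hat y^*,\Delta h}\le\be\|h\|$ for all $h\in M$.
Set $A:=2\kappa_2+\be$.
If $\max_i\|u+h_i\|\le t$, then
\[
\ang{\hat y^*,\hat h}\le\tn{\hat h-\Delta h_1}+\be\|h_1\|\le At+\be\|u\|,
\]
and so $E(u,\hat h)\le At-(\be'-\be)\|u\|$.
Hence, $\mu(t)\le At$, and the supremum defining $\mu(t)$ can be restricted to pairs with $\|u\|\le At/(\be'-\be)$ and $\tn{\hat h}\le\kappa_2(t+\|u\|)$.
By \eqref{C} and \eqref{J}, $E(u,\hat h)\le o(\|u\|+\tn{\hat h})$.
It follows that $\mu(t)/t\to0$ as $t\downarrow0$.

Set $\theta(t):=\sup_{s\ge0}(\mu(s)-2A|s-t|)$.
The terms with $s\ge2t$ are nonpositive, so $\mu(t)\le\theta(t)\le\mu(2t)$.
Moreover, $\theta$ is Lipschitz with constant $2A$.
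Therefore, the functions $f_i(v):=g_i(v)+\theta(\|v\|)$ vanish at $0$, are Lipschitz with constant $\Lambda:=6\kappa_2+2\be$, and satisfy
\begin{gather}
\label{d1}
f_i(\omega-x_i)\le o(\|\omega-x_i\|)\quad\text{for }\omega\in\Omega_i,\\
\label{d2}
\sum_{i=1}^n\big(f_i(u+h_i)-\ang{y_i^*,h_i}\big)\ge-\be'\|u\|\quad\text{for all }u\in X,\ \hat h\in M^n.
\end{gather}
Here \eqref{d2} holds because $E(u,\hat h)\le\mu(\max_i\|u+h_i\|)\le\sum_i\theta(\|u+h_i\|)$.

Now define
\[
\psi_i(u):=\inf_{h\in M}\big(f_i(u+h)-\ang{y_i^*,h}\big),\qquad\sigma:=\sum_{i=1}^n\psi_i.
\]
By \eqref{d2}, the $\psi_i$ are finite and $\sigma(u)\ge-\be'\|u\|$ for all $u$.
Each $\psi_i$ is Lipschitz with constant $\Lambda$, $\psi_i\le f_i$, and $\psi_i(u+h)=\psi_i(u)+\ang{y_i^*,h}$ for $h\in M$.
The numbers $\psi_i(0)$ are nonpositive and have a nonnegative sum, so they all vanish.
Thus, $\psi_i\in\Lip_M(X)$ and $\psi_i|_M=y_i^*$.

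It remains to make the Lipschitz constant of the sum small.
Set
\[
\sigma_0(u):=\sup_{h\in M}\big(\sigma(h)-\be'\|u-h\|\big).
\]
For $h\in M$, we have $\sigma(u)=\sigma(h)+\sigma(u-h)\ge\sigma(h)-\be'\|u-h\|$, whence $\sigma_0\le\sigma$.
Furthermore, $\sigma_0(0)=0$, $\sigma_0$ is Lipschitz with constant $\be'$, and $\sigma_0(u+h)=\sigma_0(u)+\sigma(h)$ for $h\in M$.
The functions
\[
\ph_i:=\psi_i-(\sigma-\sigma_0)/n
\]
therefore belong to $\Lip_M(X)$, agree with $y_i^*$ on $M$, and add up to $\sigma_0$.
Since $\ph_i\le f_i$, \eqref{d1} gives $\ph_i\in\cN^M_{\Omega_i}(x_i)$.
This proves \eqref{GS}.
Finally, $\|\ph_i\|\le2\Lambda+\be'\le12\kappa_2+5\al$.

(ii) The function
\[
p(\hat v):=\inf_{u\in X}\big(C\,d^\circ_{\hO}(\hat x;\hat v+\Delta u)+\be\|u\|\big)
\]
is finite and sublinear on $X^n$.
Substituting $(tu,t\hat h)$ into \eqref{J} and letting $t\downarrow0$ shows that $\hat y^*\le p$ on $M^n$.
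By the Hahn--Banach theorem, $\hat y^*$ has a linear extension $\hat z^*\le p$ to $X^n$.
From $p\le C\,d^\circ_{\hO}(\hat x;\cdot)$ we get $\tn{\hat z^*}\le C$ and $\hat z^*\in N^C_{\hO}(\hat x)$.
From $p(\Delta u)\le\be\|u\|$ we get $\|\sum_iz_i^*\|\le\be$.
Clearly, $\tn{\hat z^*}\ge\tn{\hat y^*}_M=1$.
Since $z_i^*=\ph_i$ on $M$, we also have $z_i^*\in N^F_{\Omega_i\cap(x_i+M)}(x_i)$.
\end{proof}

\begin{theorem}[Generalized separation in Banach spaces]\label{Tsep}
Let $X$ be Banach, $L$ be an Asplund subspace of $X$, and $\Omega_1,\ldots,\Omega_n$ be closed.
Suppose that \eqref{NI} holds with $\rho>0$, $\hat x'\in\hO$ and $\tn{\hat a}<\al\rho$.
For any $\tau\in(0,1)$, there exist a closed subspace $M\supset L$ with $\dim(M/L)\le n$, and points $x_0\in\rho\B$ and $\hat x\in\hO$ with $\tn{\hat x-\hat x'}<(\kappa_2+2\al)\rho$, such that both of the following assertions hold for $\hat r:=\Delta x_0+\hat a+\hat x'-\hat x$:
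\begin{enumerate}
\item
there are $\ph_1,\ldots,\ph_n$ satisfying \eqref{GS}, $\|\ph_i\|\le12\kappa_2+5\al$ and $\hat\ph(\hat r)>\tau\tn{\hat r}$;
\item
there are $x_i^*\in N^{C,M}_{\Omega_i}(x_i)$ satisfying $\|\sum_ix_i^*\|<\al$, $\tn{\hat x^*}=1$ and $\ang{\hat x^*,\hat r}>\tau\tn{\hat r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\ga\in(\tn{\hat a}/\rho,\al)$, and then $\eta\in(0,1/6)$ so small that $C:=(1+2\eta)/(1-2\eta)\in(1,2)$ satisfies
\[
\be:=C\ga<\al\quad\text{and}\quad C^2\tau<1.
\]

\emph{Step 1: choice of $M$.}
Equip $X^n\times X$ with the norm $|(\hat y,u)|:=\tn{\hat y}+\ga\|u\|$.
The set
\[
P:=\{(\hat y,u)\mid\hat x'+\hat a+\Delta u+\hat y\in\hO\}
\]
is closed and contains $(-\hat a,0)$.
By Lemma~\ref{L0}\,(i), there is a $(\hat b,\bar u)\in P$ with
\begin{gather}
\label{e1}
\tn{\hat b}+\ga\|\bar u\|\le\tn{\hat a}<\ga\rho,\\
\label{e2}
|(\hat b,\bar u)|\le|(\hat y,u)|+\eta|(\hat y-\hat b,u-\bar u)|\quad\text{for all }(\hat y,u)\in P.
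\end{gather}
By \eqref{e1}, $\|\bar u\|<\rho$, and so \eqref{NI} forces $\hat b\ne0$.
Set $M:=L+\operatorname{span}\{b_1,\ldots,b_n\}$.
This subspace is closed and isomorphic to $L\times\R^m$ for some $m\le n$.
Hence, $V:=(M^n,\tn{\cdot})$ is Asplund.

\emph{Step 2: the joint inequality.}
Let $W$ be the space $X^n\times X$ with the norm $(1+\eta)|\cdot|$.
Set
\begin{gather*}
S:=\{(\hat v,(\hat w,u))\in V\times W\mid(\hat v+\hat w,u)\in P\},\\
\bar z:=(\hat b,(0,\bar u)),\qquad q(\hat v):=\tn{\hat v}+\eta\tn{\hat v-\hat b}.
\end{gather*}
The set $S$ is closed and contains $\bar z$.
By \eqref{e2} and the triangle inequality,
\[
q(\hat b)=\tn{\hat b}\le q(\hat v)+(1+\eta)|(\hat w,u-\bar u)|\quad\text{for all }(\hat v,(\hat w,u))\in S.
\]
This is condition \eqref{s0}.
Take any $\xi>0$ with $(1+\xi)(1+\eta)\le1+2\eta$ and $\xi(1+\tn{\hat b})\le\eta\tn{\hat b}$.
Lemma~\ref{Lsum} gives a point $(\hat v_0,(\hat w_0,x_0))\in S\cap B_\xi(\bar z)$ and a $v^*\in V^*$ with $\|v^*\|\le1+2\eta$.
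Condition \eqref{s1} at $v=0$ yields $\ang{v^*,-\hat b}\ge(1-2\eta)\tn{\hat b}$.
In particular, $\|v^*\|\ge1-2\eta$.
Set
\[
\hat y^*:=v^*/\|v^*\|,\qquad\hat x:=\hat x'+\hat a+\Delta x_0+\hat v_0+\hat w_0\in\hO.
\]
Then $\tn{\hat y^*}_M=1$ and
\begin{equation}\label{e3}
\ang{\hat y^*,-\hat b}\ge\tn{\hat b}/C.
\end{equation}
Dividing \eqref{s2} by $\|v^*\|$, we obtain
\[
\ang{\hat y^*,\hat h}\le C\tn{\hat w}+\be\|u\|+o(\|u\|+\tn{\hat h}+\tn{\hat w})
\]
for $(u,\hat h,\hat w)\in X\times M^n\times X^n$ with $\hat x+\Delta u+\hat h+\hat w\in\hO$.
For fixed $(u,\hat h)$, the infimum of $\tn{\hat w}$ over such $\hat w$ is $d(\hat x+\Delta u+\hat h,\hO)$, which is at most $\kappa_2\|u\|+\tn{\hat h}$.
Hence, \eqref{J} holds.

\emph{Step 3: the normals.}
Take $\hat\ph$ and $\hat z^*$ from Lemma~\ref{Ldec}, and set $\hat x^*:=\hat z^*/\tn{\hat z^*}$.
All the requirements in (i) and (ii) not involving $\hat r$ are then satisfied.
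We check that the remaining ones hold when $\xi$ is small; note that $\hat b$, $\bar u$ and $M$ do not depend on $\xi$.

As $\xi\downarrow0$, we have $x_0\to\bar u$ and $\hat r=-\hat v_0-\hat w_0\to-\hat b$.
By \eqref{e1}, $\|x_0\|<\rho$ and $\tn{\hat r}<\al\rho$ for small $\xi$, and then
\[
\tn{\hat x-\hat x'}=\tn{\Delta x_0+\hat a-\hat r}<(\kappa_2+2\al)\rho.
\]
Since $\hat b\in M^n$, \eqref{e3} shows that both $\hat\ph(-\hat b)$ and $\ang{\hat x^*,-\hat b}$ are at least $\tn{\hat b}/C^2>\tau\tn{\hat b}$.
The Lipschitz constants of $\hat\ph$ and $\hat x^*$ on $X^n$ are bounded independently of $\xi$.
Hence, both inequalities involving $\hat r$ hold for small $\xi$.
\end{proof}

\begin{remark}
The vector $\hat r$ is built from the given $\hat x'$ and $\hat a$.
Thus, the primal--dual inequalities in Theorem~\ref{Tsep} apply to fixed translations, as advocated in \cite{CKT}.
\end{remark}

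\section{Sequential extended extremal principle}\label{S4}

We can now state the main result.

\begin{theorem}[Sequential approximate $\al$-stationarity: dual characterization]\label{Tmain}
Let $X$ be Banach, $L$ be an Asplund subspace of $X$, $\Omega_1,\ldots,\Omega_n$ be closed, $\{x^k\}\subset X$ and $\al>0$.
The following are equivalent:
\begin{enumerate}
\item
$\{\Omega_1,\ldots,\Omega_n\}$ is approximately $\al$-stationary at $\{x^k\}$;
\item
for every $\eps>0$, conditions \eqref{GS} hold for some integer $k>\eps^{-1}$, point $\hat x\in\hO\cap B_\eps(\Delta x^k)$, closed subspace $M\supset L$ with $\dim(M/L)\le n$, and functions $\ph_i$ with $\|\ph_i\|\le12\kappa_2+5\al$;
\item
for every $\eps>0$, conditions \eqref{GS} hold for some integer $k>\eps^{-1}$, point $\hat x\in\hO\cap B_\eps(\Delta x^k)$, subspace $M\subset X$ and functions $\ph_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
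(i) $\Rightarrow$ (ii).
Given $\eps>0$, set $\eps':=\eps/(1+\kappa_2+2\al)$.
Take $k$, $\rho$, $\hat x'$ and $\hat a$ from Definition~\ref{D1} for $\eps'$, and apply Theorem~\ref{Tsep}\,(i).
Then $k>\eps^{-1}$ and $\tn{\hat x-\Delta x^k}<\eps'+(\kappa_2+2\al)\rho<\eps$.

(ii) $\Rightarrow$ (iii) is trivial.

(iii) $\Rightarrow$ (i).
Given $\eps>0$, take $k$ and $\hat x$ from (iii), and $\hat e$ from Proposition~\ref{Psuf}.
For a small $\rho\in(0,\eps)$, condition \eqref{NI} holds with $\hat x':=\hat x$ and $\hat a:=\rho\hat e\in\al\rho\B_{X^n}$.
\end{proof}

The linear part of Theorem~\ref{Tsep} strengthens Theorem~\ref{T0} without leaving the dual space.

\begin{corollary}[Separation by Clarke normals which are Fr\'echet along $L$]\label{Clin}
Under the assumptions of Theorem~\ref{T0}, let $L$ be an Asplund subspace of $X$.
Then assertion \textup{(i)} of that theorem holds with $\be=\al$ and $x_i^*\in N^{C,L}_{\Omega_i}(x_i)$ $(i=1,\ldots,n)$.
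\end{corollary}

\begin{proof}
Repeat the proof of (i) $\Rightarrow$ (ii) using Theorem~\ref{Tsep}\,(ii).
Note that $\tn{\hat a}<\al\eps'<\eps$, $\|x_0\|<\eps'<\eps$, and $N^{C,M}_{\Omega_i}(x_i)\subset N^{C,L}_{\Omega_i}(x_i)$.
\end{proof}

\begin{corollary}[Sequential extended extremal principle in Banach spaces]\label{CEP}
Let $X$, $L$, $\Omega_1,\ldots,\Omega_n$ and $\{x^k\}$ be as in Theorem~\ref{Tmain}.
The collection is approximately stationary at $\{x^k\}$ if and only if, for every $\eps>0$, there are an integer $k>\eps^{-1}$, a point $\hat x\in\hO\cap B_\eps(\Delta x^k)$, a subspace $M\supset L$ and $\ph_i\in\cN^M_{\Omega_i}(x_i)$ with $\|\sum_i\ph_i\|<\eps$ and $\tn{\hat\ph}_M=1$.
\end{corollary}

\begin{proof}
For necessity, apply Theorem~\ref{Tmain} with $\al:=\eps$.
For sufficiency, fix $\al>0$; the stated condition with $\eps\le\al$ gives assertion (iii) of that theorem.
\end{proof}

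The collection is called \emph{$\al$-transversal} at $\{x^k\}$ if it is not approximately $\al$-stationary there \cite[Definition~3.9]{CK2}.
Negating (i) and (iii) in Theorem~\ref{Tmain} gives the following criterion.

\begin{corollary}[Sequential transversality in Banach spaces]
Closed subsets $\Omega_1,\ldots,\Omega_n$ of a Banach space are $\al$-transversal at $\{x^k\}$ if and only if there is an $\eps>0$ such that
\[
\Big\|\sum_{i=1}^n\ph_i\Big\|\ge\al\tn{\hat\ph}_M
\]
for all integers $k>\eps^{-1}$, points $\hat x\in\hO\cap B_\eps(\Delta x^k)$, subspaces $M$, and $\ph_i\in\cN^M_{\Omega_i}(x_i)$.
\end{corollary}

\begin{remark}\label{R4}
\begin{enumerate}
\item
Parts (i) and (ii) of Theorem~\ref{T0} follow from Corollary~\ref{Clin} with $L=\{0\}$ and $L=X$, respectively.
Intermediate choices include any reflexive subspace of $L^1[0,1]$ and the subspace $c_0$ of $\ell_\infty$.
The subspace does not have to be complemented.
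\item
If $X$ is Asplund and $L=X$, the normals in Theorem~\ref{Tmain}\,(ii) and Corollary~\ref{CEP} are Fr\'echet normals.
We recover the characterizations in \cite[Theorem~3.6 and Corollary~3.7]{CK2}, the former with a single constant in both directions.
\item
All the statements apply to constant sequences, and so give the corresponding results at a point in arbitrary Banach spaces.
\end{enumerate}
\end{remark}

\section{Necessity of the Asplund property}\label{S5}

In this section, we show that no more linearity can be required of the normals.
Both results rest on one construction.

\begin{lemma}[A set without approximate normals]\label{Lrough}
Let $L$ be a closed non-Asplund subspace of a Banach space $X$.
There exist a nonempty closed set $\Omega\ne X$ and an $\eta\in(0,1/4)$ with the following property.
For every $x\in\Omega$, subspace $M\supset L$, functional $y^*\in M^*$ of norm one, and $r>0$, there is an $h\in M$ with
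\[
\|h\|<r,\qquad x+h\in\Omega,\qquad\ang{y^*,h}>\eta\|h\|.
\]
\end{lemma}

\begin{proof}
Take $K_0$ and $\de$ from Lemma~\ref{L0}\,(iv); necessarily $\de<2$.
The restriction operator $R:X^*\to L^*$ is weak$^*$ continuous and maps $\overline\B_{X^*}$ onto $\overline\B_{L^*}$.
By compactness and Zorn's lemma, there is a minimal weak$^*$ compact set $K\subset\overline\B_{X^*}$ with $R(K)=K_0$.
Let $U$ be a nonempty relatively weak$^*$ open subset of $K$.
The set $K_0\setminus R(K\setminus U)$ is relatively weak$^*$ open, is contained in $R(U)$, and is nonempty by minimality.
Hence,
\begin{equation}\label{diam}
\operatorname{diam}R(U)>\de.
\end{equation}
Set $p(x):=\max_{z^*\in K}\ang{z^*,x}$, $\Omega:=\{x\mid p(x)\ge1\}$ and $\eta:=\de/37$.
The set $\Omega$ is closed, does not contain $0$, and is nonempty because $K\ne\{0\}$.

Suppose that the property fails for some $x$, $M$, $y^*$ and $r$.
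The set $U_0:=\{z^*\in K\mid\ang{z^*,x}>1-\eta r\}$ is nonempty and relatively weak$^*$ open.
Choose $e\in M$ with $\ang{y^*,e}=1$ and $\|e\|\le2$.
For $w\in\ker y^*$ with $\|w\|\le1$, the vector $h:=r(w/2+\eta e)$ satisfies $\|h\|<r$ and $\ang{y^*,h}=\eta r>\eta\|h\|$.
Therefore, $p(x+h)<1$.
For $z^*\in U_0$, this gives $\ang{z^*,h}<\eta r$, and consequently $\ang{z^*,w}<6\eta$.
Thus, every $z^*\in U_0$ has norm at most $6\eta$ on $\ker y^*$.

Choose a nonempty relatively weak$^*$ open set $U\subset U_0$ on which $\ang{\cdot,e}$ varies by at most $\eta$.
Every $v\in L$ with $\|v\|\le1$ has the form $w+\ang{y^*,v}e$ with $w\in\ker y^*$ and $\|w\|\le3$.
Hence, $\ang{z_1^*-z_2^*,v}\le36\eta+\eta=\de$ for all $z_1^*,z_2^*\in U$.
This contradicts \eqref{diam}.
\end{proof}

\begin{theorem}[Admissible subspaces]\label{TL}
Let $L$ be a closed subspace of a Banach space $X$.
Implication \textup{(i) $\Rightarrow$ (ii)} of Theorem~\ref{Tmain} holds for all closed sets, all sequences and all $\al>0$ if and only if $L$ is Asplund.
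This remains true if the bounds on $\dim(M/L)$ and $\|\ph_i\|$ are dropped from \textup{(ii)}.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{Tmain}.
Suppose that $L$ is not Asplund.
Take $\Omega$ from Lemma~\ref{Lrough} and a boundary point $\bar x$ of $\Omega$, and set
\begin{equation}\label{bad}
\Omega_1:=\Omega,\qquad\Omega_2:=\{\bar x\},\qquad\Omega_i:=X\quad(i>2).
\end{equation}
There are arbitrarily small $a_1$ with $\bar x+a_1\notin\Omega$.
For them, $(\Omega_1-\bar x-a_1)\cap(\Omega_2-\bar x)=\emptyset$.
Hence, the collection \eqref{bad} is approximately stationary at $\bar x$.

Let $M\supset L$, $\hat x\in\hO$ and $\ph_i\in\cN^M_{\Omega_i}(x_i)$.
Then $\ph_1|_M=0$ by Lemma~\ref{Lrough}, and clearly $\ph_i|_M=0$ for $i>2$.
By \eqref{C},
\[
\kappa_1\tn{\hat\ph}_M\le\|\ph_2|_M\|\le\Big\|\sum_{i=1}^n\ph_i\Big\|.
\]
Thus, \eqref{GS} cannot hold with $\al\le\kappa_1$.
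\end{proof}

One might still hope for a characterization through some other cone of linear functionals.
By a \emph{normal cone rule} on $X$ we mean any assignment of a cone $N_\Omega(x)\subset X^*$ to each closed set $\Omega\subset X$ and point $x\in\Omega$ which gives the normal cone of convex analysis when $\Omega$ is a closed half-space or $X$.
No calculus, convexity or closedness is assumed.
The Fr\'echet, limiting, Ioffe and Clarke cones are examples.

\begin{theorem}[Linear normals suffice only in Asplund spaces]\label{TN}
For a Banach space $X$, the following are equivalent:
\begin{enumerate}
\item
$X$ is Asplund;
\item
there is a normal cone rule $N$ such that closed sets $\Omega_1,\ldots,\Omega_n$ are approximately stationary at $\bar x\in\bigcap_i\Omega_i$ if and only if, for every $\eps>0$, there exist $\hat x\in\hO\cap B_\eps(\Delta\bar x)$ and $x_i^*\in N_{\Omega_i}(x_i)$ with $\|\sum_ix_i^*\|<\eps$ and $\tn{\hat x^*}=1$.
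\end{enumerate}
\end{theorem}

\begin{proof}
If $X$ is Asplund, take $N:=N^F$; see Remark~\ref{R4}\,(ii).
Suppose that (ii) holds and $X$ is not Asplund.
Take $\Omega$ and $\eta$ from Lemma~\ref{Lrough} with $L=X$.

Apply the ``only if'' part of (ii) to the collection \eqref{bad} with $\eps:=\kappa_1$.
Then $x_i^*=0$ for $i>2$.
We must have $x_1^*\ne0$, since otherwise $\kappa_1\le\|x_2^*\|<\kappa_1$.
Thus, there are $x\in\Omega$ and $x^*\in N_\Omega(x)$ with $\|x^*\|=1$.
Set $H:=\{u\mid\ang{x^*,u-x}\ge0\}$.
Since $-x^*\in N_H(x)$, the ``if'' part of (ii) shows that $\{\Omega,H,X,\ldots,X\}$ is approximately stationary at $x$.
In particular, there exist $\rho>0$, $x_1'\in\Omega$, $x_2'\in H$ and $a_1,a_2\in(\eta\rho/4)\B$ with
\[
(\Omega-x_1'-a_1)\cap(H-x_2'-a_2)\cap(\rho\B)=\emptyset.
\]

Let $P:=\{\omega\in\Omega\mid\|\omega-x_1'\|\le\rho/2\}$.
For $\omega\in P$, the vector $u:=\omega-x_1'-a_1$ lies in $\rho\B$, so $x_2'+a_2+u\notin H$.
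Hence, $\ang{x^*,a_2+u}<0$, and so
\[
\ang{x^*,\omega-x_1'}<\ang{x^*,a_1-a_2}<\eta\rho/2\quad\text{for all }\omega\in P.
\]
Lemma~\ref{L0}\,(i), applied to $-x^*$ on $P$, gives an $\bar\omega\in P$ with
\[
\eta\|\bar\omega-x_1'\|\le\ang{x^*,\bar\omega-x_1'}<\eta\rho/2
\quad\text{and}\quad
\ang{x^*,\omega-\bar\omega}\le\eta\|\omega-\bar\omega\|\quad(\omega\in P).
\]
By the first estimate, $P$ contains all points of $\Omega$ near $\bar\omega$.
The second one then contradicts Lemma~\ref{Lrough}.
\end{proof}

\section{Sequential necessary optimality conditions}\label{S6}

Consider the problem of minimizing $f:X\to\R\cup\{+\infty\}$ over a set $\Omega\subset X$.
All products in this section carry the maximum norm.
Following \cite[Definition~4.5]{CK2}, a sequence $\{x^k\}$ is \emph{approximately $\inf$-stationary at level} $\mu_0\in\R$ if, for every $\eps>0$, there are an integer $k>\eps^{-1}$, $\rho\in(0,\eps)$ and $x\in\Omega\cap B_\eps(x^k)$ with
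\begin{equation}\label{inf}
|f(x)-\mu_0|<\eps\quad\text{and}\quad\inf_{\Omega\cap B_\rho(x)}f>f(x)-\eps\rho.
\end{equation}
If $\inf_\Omega f$ is finite, every minimizing sequence has this property at that level.
The next statement extends \cite[Theorem~5.2]{CK2}, which corresponds to $L=\{0\}$ and $L=X$.

\begin{theorem}[Sequential necessary conditions along a subspace]\label{Topt}
Let $X$ be Banach, $L$ be an Asplund subspace of $X$, $f$ be lower semicontinuous, and $\Omega$ be closed.
Let $\{x^k\}$ be approximately $\inf$-stationary at level $\mu_0$.
For every $\eps>0$, there are an integer $k>\eps^{-1}$, points $(x_1,\mu_1)\in\epi f\cap B_\eps((x^k,\mu_0))$ and $x_2\in\Omega\cap B_\eps(x^k)$, and normals $(x_1^*,\nu_1)\in N^{C,L\times\R}_{\epi f}(x_1,\mu_1)$ and $x_2^*\in N^{C,L}_\Omega(x_2)$ with
\[
\|x_1^*+x_2^*\|<\eps\quad\text{and}\quad\|x_1^*\|+\|x_2^*\|+|\nu_1|=1.
\]
\end{theorem}

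\begin{proof}
We use the reduction from \cite[Section~5]{CK2}.
Set $\Omega_1:=\epi f$ and $\Omega_2:=\Omega\times(-\infty,\mu_0]$.
Condition \eqref{inf} gives \eqref{NI} with $x_1':=(x,f(x))$, $x_2':=(x,\mu_0)$ and $a_2=-a_1:=(0,\eps\rho/2)$.
Hence, $\{\Omega_1,\Omega_2\}$ is approximately stationary at $\{(x^k,\mu_0)\}$.

Apply Corollary~\ref{Clin} with the subspace $L\times\R$ and $\al:=\eps/(2+\eps)$.
Since $\Omega_2$ is a product, we obtain points and normals in the required sets, and a number $\nu_2$, such that
\[
\|x_1^*+x_2^*\|+|\nu_1+\nu_2|<\al\quad\text{and}\quad s+|\nu_2|=1,
\]
where $s:=\|x_1^*\|+\|x_2^*\|+|\nu_1|$.
As $|\nu_2|<s+\al$, we have $s>(1-\al)/2$.
It remains to divide the normals by $s$ and note that $2\al/(1-\al)=\eps$.
\end{proof}

\begin{example}
Let $\Omega=X:=\ell_2\times\ell_1\times\R$, $f(u,v,t):=-\|u\|-\|v\|$, $x^k:=(0,0,k)$ and $\mu_0:=0$.
The space is not Asplund, so only the Clarke conditions of \cite[Theorem~5.2]{CK2} apply.
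They hold at the points $x^k$ with $x_1^*=x_2^*=0$ and $\nu_1=-1$, although these points maximize $f$.

Now take $L:=\ell_2\times\{0\}\times\{0\}$.
From any point of $\epi f$ one can move within $\epi f$ in the direction $(0,1)$, and in a direction $(e,-1)$ with $e\in L$ and $\|e\|=1$.
Hence, every normal in Theorem~\ref{Topt} satisfies $|\nu_1|\le\|x_1^*\|$.
Since $x_2^*=0$, the normalization gives $\|x_1^*+x_2^*\|\ge1/2$.
Thus, Theorem~\ref{Topt} rejects the sequence.
\end{example}

\section{Conclusions}\label{S7}

Approximate stationarity and transversality of finitely many closed sets, at a point or at a sequence, have exact dual characterizations in every Banach space.
The normals can be chosen linear along a prescribed closed subspace precisely when that subspace is Asplund.
A characterization by linear normals exists precisely when the whole space is Asplund.
The Clarke and Fr\'echet versions of the sequential extremal principle are the two extreme cases of one statement.

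The following questions are not settled here:
\begin{itemize}
\item
whether the Lipschitz constant of $\hat\ph$ on $X^n$ in Theorem~\ref{Tmain} can be made arbitrarily close to $\tn{\hat\ph}_M=1$;
\item
in which spaces the normals can be chosen positively homogeneous;
\item
which calculus rules hold for the cones $\cN^M_\Omega$.
\end{itemize}

\end{document}
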